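# Stable recovery of sparse DFTs up to the information-theoretic limit for arbitrary patterns of missing values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a sparse discrete Fourier transform (DFT) from a noisy signal of which only a fraction $\rho$ of the values is observed. The pattern of missing values is deterministic, and each DFT coefficient is nonzero independently with probability $p$, with a Gaussian value. We prove that, at prime length, every pattern has the same threshold for stable recovery, namely $p=\rho$. Below it, the mean-square error tends to zero with the noise level, uniformly in the length and in the pattern. Above it, no method succeeds. The result extends to grids of any size and dimension under a mild aperiodicity condition. The main step is a dimension-free lower bound on almost all eigenvalues of the Gram matrix of the active columns, without any incoherence or restricted isometry assumption. For structured patterns, including those obtained by removing Bragg peaks from diffraction data, the threshold is attained in $O(n\log n)$ operations.

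## 1. Introduction

Signals with few active frequencies often have to be analyzed from incomplete data, and the experimenter rarely chooses which values are lost. In X-ray crystallography, for example, a neighborhood of each Bragg peak is discarded before the diffuse scattering is transformed. This leaves a lattice of holes covering a constant fraction of the volume.

Kuang, Rao, Montoison, Pacaud and Anitescu [11] treat this problem by $\ell_1$-penalized least squares and a matrix-free interior point method. They show that the limiting spectrum of their preconditioned Newton systems is determined by the Gram matrix of the active columns, which they call the terminal submatrix. They argue that this matrix can be well behaved for a structured pattern even when the restricted isometry property used in [7] is unavailable. They also suggest that periodic patterns could be exploited computationally. Two questions follow. How many frequencies can be recovered stably from a given structured pattern? Can this be done at the cost of a fast Fourier transform (FFT)?

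Without noise, and at prime length, the pattern is irrelevant. By Chebotarev's theorem every minor of the Fourier matrix is nonzero, so any $2k$ samples determine a $k$-sparse DFT [18, 2]. This gives no stability, since Fourier submatrices can be exponentially ill-conditioned [1].

With noise, the optimal threshold $p=\rho$ was established by Wu and Verdú for Gaussian measurement matrices [20]. It is attained efficiently by specially designed, spatially coupled matrices [5]. For Fourier matrices, the spectrum of a random submatrix is known when the pattern is random too [6]. Experiments show the same spectrum for several pseudorandom patterns and a different one for a contiguous pattern [10].

General guarantees for deterministic matrices at linear or nearly linear sparsity require incoherence [19, 4], which here means that the nonconstant Fourier coefficients of the pattern tend to zero. The sharpest result we know of, by Chen, Zhang, Ji, Dong and Liu [4], gives the exact threshold of $\ell_1$ minimization under such a condition. For complex signals and $\rho=0.9$ it is $p\approx0.644$. A single large gap or a lattice of holes violates the condition. For arbitrary matrices and random supports, the prediction bounds of [3] need a number of samples of order at least $k^4$.

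Sampling theory suggests that more is true. Landau's theorem [13] identifies the critical density, and random exponential systems on an interval are studied in [16]. Here, however, the observed set may have arbitrary arithmetic structure at every scale, and we want bounds that do not depend on it.

### Contributions

Fix a gap $\delta>0$ and a tolerance $\gamma>0$, and suppose $p\le\rho-\delta$. The results hold for the *admissible* patterns of Definition 3.1, which include all patterns when the length $n$ is a large prime.

- **Spectrum of the terminal submatrix.** In expectation, all but $\gamma n$ eigenvalues exceed a positive constant that depends only on $\delta$ and $\gamma$ (Theorem 3.6).
- **Recovery at the information-theoretic limit.** With the support unknown, and with arbitrary noise of a small constant size per sample, the DFT is recovered with mean-square error at most $\gamma$ (Theorem 3.9). This is impossible when $p\ge\rho+\delta$.
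- **Recovery at the cost of the FFT.** For patterns approximated by a bounded number of Fourier modes, the decoder runs in $O(n\log n)$ operations (Theorem 4.1).
- **Bragg patterns.** Regular lattices of holes belong to this class. For them we also bound the smallest eigenvalue of the terminal submatrix (Proposition 4.2).

### Summary

§2 fixes the notation. §3 formulates the problem and proves the spectral and recovery theorems. §4 treats structured patterns and Bragg patterns. §5 discusses limitations and open questions.

## 2. Notations

The grid is a finite abelian group $G=\mathbb Z_{N_1}\times\dots\times\mathbb Z_{N_d}$ of order $n$, with characters $\chi_\xi$, $\xi\in\widehat G$. We write $\hat f(\xi)=n^{-1}\sum_t f(t)\overline{\chi_\xi(t)}$. The density of a subset of $G$ is its size divided by $n$, and $L^1$ and $L^2$ norms use the uniform probability measure.

The symbol $\|\cdot\|$ denotes the unnormalized Euclidean norm or the operator norm. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\boldsymbol z\|_0$ for the number of nonzero entries, and $A^H$ for the conjugate transpose. The orthogonal projector onto a subspace $V$ is $\Pi_V$, and $\Pi_V^\perp=I-\Pi_V$. A *$p$-random set* contains each element independently with probability $p$.

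We use two elementary facts.

**(F1)** For $\Gamma\subseteq\widehat G$ and $s>0$, the set $\{h:|1-\chi_\xi(h)|\le s\text{ for all }\xi\in\Gamma\}$ has density at least $\lceil2\pi/s\rceil^{-|\Gamma|}$. This is the pigeonhole principle applied to arcs of length at most $s$.

**(F2)** If $\mathcal H\subseteq G$ has density at least $\theta$ and a character $\chi$ has order $\ell>2/\theta$, then $|1-\chi(h)|\ge\theta$ for some $h\in\mathcal H$. Indeed, $\chi$ is uniformly distributed on the $\ell$-th roots of unity, so $\{h:|1-\chi(h)|<\theta\}$ has density at most $\theta/2+1/\ell<\theta$.

## 3. Problem formulation

The *mask* $\Omega\subseteq G$ is the set of observed positions, and $\rho$ is its density. Let $A$ be the matrix with columns
$$
\boldsymbol a_\xi=n^{-1/2}(\chi_\xi(t))_{t\in\Omega},\qquad \xi\in\widehat G .
$$
It is the complex form of the matrix $M_\perp$ in [11]. We have $AA^H=I$, and $Q=A^HA$ has entries $Q_{\xi\zeta}=\widehat{1_\Omega}(\xi-\zeta)$.

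Let $S\subseteq\widehat G$ be $p$-random, with $p>0$. The unknown DFT $\boldsymbol\beta$ vanishes outside $S$ and has independent standard complex Gaussian entries on $S$. We observe
$$
\boldsymbol b=A\boldsymbol\beta+\boldsymbol e,
$$
where the noise $\boldsymbol e$ may depend arbitrarily on $\boldsymbol\beta$.

For $T\subseteq\widehat G$, let $A_T$ be the corresponding column submatrix, $V_T$ its range, and $Q_T=A_T^HA_T$. Thus $Q_S$ is the terminal submatrix for the active set $S$. Its eigenvalues lie in $[0,1]$. Define
$$
\nu_T(\tau)=\#\{\text{eigenvalues of }Q_T\text{ in }[0,\tau]\},\qquad 
\nu(\Omega,\tau)=\frac1n\mathbb E\,\nu_S(\tau),
$$
and $d_\xi(T)=\operatorname{dist}(\boldsymbol a_\xi,V_{T\setminus\{\xi\}})$. By interlacing, adding a column increases $\nu_T(\tau)$ by $0$ or $1$. Adding or removing a point of $\Omega$ changes it by at most $1$.

### 3.1. Admissible masks

If $\Omega$ is a subgroup of index two, the columns of $A$ coincide in pairs and recovery is impossible. The following condition excludes obstructions of this kind.

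**Definition 3.1.** A mask is *$\varepsilon$-admissible* if, for every nontrivial character $\chi$ of order at most $1/\varepsilon$, there is $h\in G$ such that
$$
\chi(h)\ne1\qquad\text{and}\qquad\max_\xi\,|\widehat{1_\Omega}(\xi)|\,|1-\chi_\xi(h)|\le\varepsilon .
$$

Each of the following is sufficient.

1. All prime factors of $n$ exceed $1/\varepsilon$. In this case **every mask** is admissible.
2. Each unit shift $h$ along a coordinate axis satisfies $|\Omega\,\triangle\,(\Omega+h)|\le\varepsilon n$. This covers holes that are many voxels wide, on any large grid.
3. $|\widehat{1_\Omega}(\xi)|\le\varepsilon/2$ for all $\xi\ne0$.

We first treat masks that are nearly invariant under many translations. We then show that every admissible mask has nearly the same spectrum as a mask of this kind on a larger group.

### 3.2. Masks with many almost-periods

The first lemma is a form of Talagrand's one-sided concentration inequality [17, §2.3]. Its bound does not depend on the size of the ground set.

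**Lemma 3.2.** *Let $\mathcal D$ be a nonempty family of subsets of a finite set, closed under taking subsets. Let $X(S)$ be the least number of elements whose deletion puts $S$ in $\mathcal D$. If $S$ is $p$-random and $W$ is $q$-random, with $0<p<q<1$, then*
$$
\mathbb E\,(q/p)^{X(S)}\le 1/\mathbb P(W\in\mathcal D).
$$

*Proof.* We use induction on the ground set, the empty case being trivial. Fix an element, and let $\mathcal D_0\supseteq\mathcal D_1$ be the sections of $\mathcal D$ in which it is absent and present. Write their probabilities under the $q$-random law as $w$ and $uw$, with $u\in[0,1]$. Let $X_0,X_1$ be their deletion distances.

We have $X=X_0$ when the element is absent and $X=\min(X_1,1+X_0)$ when it is present. By induction,
$$
\mathbb E\,(q/p)^X\le\frac{1-p+\min(p/u,q)}{w}\le\frac{1+q(1-u)}{w}\le\frac1{w(1-q+qu)} .
$$
The middle inequality is checked separately for $u\ge p/q$ and $u<p/q$. The last denominator is $\mathbb P(W\in\mathcal D)$. ∎

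**Proposition 3.3.** *Let $\delta,\theta\in(0,1]$, let $K$ be a positive integer, and let $\mathcal H,\Omega_0\subseteq G$. Suppose that*

1. *for each $\xi\ne0$ there is $h_\xi\in\mathcal H$ with $|1-\chi_\xi(h_\xi)|\ge\theta$;*
2. *$\Omega_0+h_1+\dots+h_j\subseteq\Omega$ for all $0\le j\le K$ and $h_1,\dots,h_j\in\mathcal H$;*
3. *$\Omega_0$ has density at least $p+\delta/2$.*

*Put $\tau_*=\frac\delta8(\theta/2)^{2K}$ and $\pi_K=\frac8\delta(1+\delta/4)^{-K}$. Then, for every $\xi$ and every $\tau>0$,*
$$
\mathbb P\big(d_\xi(S)^2<\tau_*\big)\le\pi_K,\qquad \nu(\Omega,\tau)\le\pi_K+\tau/\tau_* .
$$

*Proof.* Multiplication by a character is unitary and translates the column indices. We may therefore take $\xi=0$.

*Step 1: a dimension count.* Let $q=p+\delta/4$ and let $W$ be $q$-random. A superscript $0$ refers to the mask $\Omega_0$. Since $A^0(A^0)^H=I$,
$$
\sum_\xi\big\|\Pi^\perp_{V^0_W}\boldsymbol a^0_\xi\big\|^2=|\Omega_0|-\dim V^0_W\ge|\Omega_0|-|W|.
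$$
All summands have the same expectation, so $\mathbb E\,d_0^0(W)^2\ge\delta/4$. The family
$$
\mathcal D=\{T\subseteq\widehat G\setminus\{0\}:\ d_0^0(T)^2\ge\delta/8\}
$$
is closed under taking subsets. Since $d_0^0\le1$, it contains $W\setminus\{0\}$ with probability at least $\delta/8$.

*Step 2: few frequencies are in the way.* We have $q/p\ge1+\delta/4$. By Lemma 3.2 and Markov's inequality, with probability at least $1-\pi_K$ there is a partition $S\setminus\{0\}=T\cup C$ with $T\in\mathcal D$ and $|C|\le K$.

*Step 3: a filter removes them.* Take any function $x=\chi_0+\sum_{\xi\in S\setminus\{0\}}c_\xi\chi_\xi$. For each $\zeta\in C$ in turn, apply the operator
$$
f\longmapsto f(\cdot+h_\zeta)-\chi_\zeta(h_\zeta)f .
$$
The resulting function $y$ has frequencies in $T\cup\{0\}$, and its constant coefficient has modulus at least $\theta^{|C|}$. By hypothesis 2, $\|y|_{\Omega_0}\|\le2^{|C|}\|x|_\Omega\|$. Minimizing over $x$ gives
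$$
d_0(S)^2\ge(\theta/2)^{2K}d_0^0(T)^2\ge\tau_* .
$$

For the last assertion, let $S'=\{\xi\in S:d_\xi(S)^2\ge\tau_*\}$. Then
$$
\operatorname{tr}Q_{S'}^{-1}=\sum_{\xi\in S'}d_\xi(S')^{-2}\le n/\tau_* ,
$$
so $\nu_{S'}(\tau)\le n\tau/\tau_*$. Interlacing and $\mathbb E|S\setminus S'|\le\pi_Kn$ complete the proof. ∎

### 3.3. Comparison of masks

A general mask has no useful almost-periods. However, the distribution of the eigenvalues of $Q_S$ depends only on the large Fourier coefficients of the mask.

**Proposition 3.4.** *For all $\tau,\gamma>0$ there is $\eta(\tau,\gamma)>0$ with the following property. If $\Omega,\Omega'$ are masks in the same finite abelian group and $\max_\xi|\widehat{1_\Omega}(\xi)-\widehat{1_{\Omega'}}(\xi)|\le\eta(\tau,\gamma)$, then for every $p$,*
$$
\nu(\Omega,\tau/2)\le\nu(\Omega',\tau)+\gamma .
$$

*Proof.* Put $f=1_\Omega-1_{\Omega'}$ and $\eta=\max|\hat f|$, and let $Q'$ be the matrix associated with $\Omega'$. We claim that
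$$
\big|\mathbb E\operatorname{tr}Q_S^\ell-\mathbb E\operatorname{tr}(Q'_S)^\ell\big|\le C_\ell\,\eta n,\qquad \ell\ge1, \tag{3.1}
$$
where $C_\ell$ depends only on $\ell$. The proposition follows by choosing a continuous function on $[0,1]$ between $1_{[0,\tau/2]}$ and $1_{[0,\tau]}$ and approximating it within $\gamma/4$ by a polynomial.

*Step 1: moments as averages over flows.* Expand the trace as a sum over $(\xi_1,\dots,\xi_\ell)$. The probability that all $\xi_i$ lie in $S$ depends only on which of them coincide. By inclusion–exclusion, $\mathbb E\operatorname{tr}Q_S^\ell$ is a linear combination of the sums
$$
\Sigma_{\mathcal P}=\sum_{\xi\text{ constant on the blocks of }\mathcal P}Q_{\xi_1\xi_2}\cdots Q_{\xi_\ell\xi_1},
$$
over the partitions $\mathcal P$ of $\{1,\dots,\ell\}$. The coefficients do not depend on the mask and are bounded in terms of $\ell$.

Identify the vertices of a directed $\ell$-cycle according to $\mathcal P$. This gives a connected multigraph, with $v$ vertices say, whose in-degrees equal its out-degrees. Substitute
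$$
Q_{\xi\zeta}=n^{-1}\sum_t1_\Omega(t)\overline{\chi_\xi(t)}\chi_\zeta(t),
$$
with one variable $t_e$ for each edge $e$. Summing over the frequency at a vertex gives $n$ if the incoming and outgoing variables have equal sums, and $0$ otherwise. So only $G$-valued flows contribute. There are $n^{\ell-v+1}$ of them, whence
$$
\Sigma_{\mathcal P}=n\,\mathbb E_{t}\prod_e1_\Omega(t_e), \tag{3.2}
$$
where $t$ is a uniformly random flow.

*Step 2: removal of small cuts.* Every cut has equally many edges in each direction. If a cut has exactly two edges, they carry the same value in every flow. Contracting one of them gives a bijection between flows. Since $1_\Omega^2=1_\Omega$, it preserves the average in (3.2), and likewise for $\Omega'$. After repeated contractions, every cut has at least four edges.

*Step 3: replacement of one edge.* Replace $1_\Omega$ by $1_{\Omega'}$ in (3.2), one edge at a time. Each difference is an average of $f(t_e)$ times a product of functions of the other edge values, all bounded by $1$. If $e$ is a loop, then $t_e$ is uniform and independent of the other values, so the average has modulus at most $|\hat f(0)|\le\eta$.

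Otherwise, Menger's theorem gives two cycles, ignoring directions, whose only common edge is $e$. Send independent uniform amounts $a,a'\in G$ around them, in the direction of $e$. This preserves the law of the flow. Conditionally on the original flow, the average takes the form
$$
\mathbb E_{a,a'}f(t_e+a+a')\,g(a)g'(a')=\sum_\xi\hat f(\xi)\chi_\xi(t_e)\,\hat g(-\xi)\,\widehat{g'}(-\xi)
$$
with $|g|,|g'|\le1$. By Cauchy–Schwarz and Parseval, its modulus is at most $\eta$. This proves (3.1). ∎

### 3.4. The spectrum of the terminal submatrix

We need masks that have prescribed Fourier coefficients and also many almost-periods. We construct them on $G\times H$, where $H=\mathbb Z_2^D$ and $D$ is large.

Let $|u|$ be the Hamming weight of $u\in H$. Each level set of the weight has density at most $\kappa=D^{-1/2}$. For $s\in[0,1]$, let $R(s)$ be the largest integer in $[-1,D]$ for which the ball $\{|u|\le R(s)\}$ has density at most $s$. That density is at least $s-\kappa$. For $\varphi:G\to[0,1]$, define
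$$
\Omega[\varphi]=\{(t,u)\in G\times H:\ |u|\le R(\varphi(t))\}.
$$
For masks on $G\times H$, the quantity $\nu$ is normalized by $n2^D$.

**Lemma 3.5.** *Let $\varphi,\varphi':G\to[0,1]$ and $\tau>0$.*

1. *$\nu(\Omega\times H,\tau)=\nu(\Omega,\tau)$.*
2. *The Fourier coefficients of $1_{\Omega[\varphi]}$ and $1_{\Omega\times H}$ differ by at most $\max|\hat\varphi-\widehat{1_\Omega}|+\kappa$.*
3. *$|\nu(\Omega[\varphi],\tau)-\nu(\Omega[\varphi'],\tau)|\le\|\varphi-\varphi'\|_{L^1}+\kappa$.*

*Proof.* The Gram matrix of $\Omega\times H$ is a direct sum of $2^D$ copies of $Q$, which gives the first claim.

At a frequency $(\xi,0)$, the coefficient of $1_{\Omega[\varphi]}$ is within $\kappa$ of $\hat\varphi(\xi)$. At a frequency $(\xi,\zeta)$ with $\zeta\ne0$, the coefficient of $1_{\Omega\times H}$ vanishes. Flipping a coordinate in the support of $\zeta$ reverses the sign of the character and changes the indicator of any Hamming ball on a set of density at most $2\kappa$. The coefficient of $1_{\Omega[\varphi]}$ therefore has modulus at most $\kappa$. This proves the second claim.

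The balls are nested, so $\Omega[\varphi]\,\triangle\,\Omega[\varphi']$ has density at most $\|\varphi-\varphi'\|_{L^1}+\kappa$. Interlacing gives the third claim. ∎

**Theorem 3.6.** *For all $\delta,\gamma\in(0,1)$ there are $\varepsilon,\tau>0$ such that, for every grid, every $\varepsilon$-admissible mask of density $\rho$, and every $p\le\rho-\delta$,*
$$
\mathbb E\,\#\{\text{eigenvalues of }Q_S\text{ in }[0,\tau]\}\le\gamma n .
$$

*Proof.* It suffices to assume $\gamma\le\delta/8$ and prove the bound $6\gamma n$. Fix $K$ with $\pi_K\le\gamma$.

*Step 1: choice of a scale.* Starting from $\eta_0=1$, define
$$
\varepsilon_j=\frac{\delta\eta_j^2}{8K},\qquad 
\theta_j=\lceil2\pi/\varepsilon_j\rceil^{-1/\eta_j^2},\qquad
\tau_j=\frac{\gamma\delta}{8}(\theta_j/2)^{2K},
$$
$$
\lambda_j=\tfrac14\min\{\eta(\tau_j,\gamma),\gamma,\eta_j\},\qquad
\eta_{j+1}=\gamma\,\lceil2\pi/\lambda_j\rceil^{-1/(2\lambda_j^2)}<\eta_j .
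$$
Let $J=\lceil\gamma^{-2}\rceil$, and set
$$
\varepsilon=\min_{j<J}\min(\varepsilon_j,\theta_j/2),\qquad\tau=\min_{j<J}\tau_j/2 .
$$
These numbers depend only on $\delta$ and $\gamma$. By Parseval's identity, there is $j<J$ such that
$$
\sum_{\xi:\ \eta_{j+1}<|\widehat{1_\Omega}(\xi)|\le\eta_j}|\widehat{1_\Omega}(\xi)|^2\le\gamma^2. \tag{3.3}
$$

*Step 2: a coarse and a fine approximation.* Let $\Gamma=\{\xi:|\widehat{1_\Omega}(\xi)|>\eta_j\}$, so that $|\Gamma|\le\eta_j^{-2}$. The function $P=\sum_{\xi\in\Gamma}\widehat{1_\Omega}(\xi)\chi_\xi$ is real. Let $\varphi_1$ be its truncation to $[0,1]$.

Let $\mathcal B$ be the set of $h$ such that $|1-\chi_\xi(h)|\le\lambda_j$ whenever $|\widehat{1_\Omega}(\xi)|>\lambda_j$. Put
$$
\varphi_2(t)=\mathbb E_{h\in\mathcal B}1_\Omega(t+h),\qquad m(\xi)=\mathbb E_{h\in\mathcal B}\chi_\xi(h).
$$
Then $0\le\varphi_2\le1$, its mean is $\rho$, and $\widehat{\varphi_2}=m\,\widehat{1_\Omega}$. In particular,
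$$
\max|\widehat{\varphi_2}-\widehat{1_\Omega}|\le2\lambda_j. \tag{3.4}
$$
By Parseval and (F1), $\sum_\xi|m(\xi)|^2=n/|\mathcal B|\le\gamma^2/\eta_{j+1}^2$. Split the frequencies into $\Gamma$, the range in (3.3), and the rest. This gives
$$
\|P-\varphi_2\|_{L^2}^2\le\lambda_j^2+\gamma^2+\gamma^2\le4\gamma^2 .
$$
Truncation does not increase the distance to $\varphi_2$, so
$$
\|\varphi_1-\varphi_2\|_{L^1}\le2\gamma. \tag{3.5}
$$
Choose $D$ so large that $\kappa\le\lambda_j$ and $(K+1)\kappa\le\delta/8$.

*Step 3: Proposition 3.3 applies to $\Omega[\varphi_1]$.* Let
$$
\mathcal H_0=\{h\in G:\ |\widehat{1_\Omega}(\xi)|\,|1-\chi_\xi(h)|\le\varepsilon_j\text{ for all }\xi\in\Gamma\}.
$$
Let $\mathcal H\subseteq G\times H$ consist of $\mathcal H_0\times\{0\}$ and the $D$ coordinate vectors of $H$. We check hypothesis 1 with $\theta=\theta_j$.

- A character that is nontrivial on $H$ equals $-1$ at some coordinate vector.
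- For a character of $G$ of order greater than $2/\theta_j$, we apply (F2). The set $\mathcal H_0$ has density at least $\theta_j$ by (F1).
- For a nontrivial character $\chi$ of $G$ of order $\ell\le2/\theta_j$, admissibility gives $h\in\mathcal H_0$ with $\chi(h)\ne1$. Then $|1-\chi(h)|\ge4/\ell\ge\theta_j$.

A shift by $h\in\mathcal H_0$ changes $\varphi_1$ by at most $|\Gamma|\varepsilon_j\le\delta/(8K)$ at every point. Hypothesis 2 therefore holds for
$$
\Omega_0=\{(t,u):\ |u|\le R(\max\{\varphi_1(t)-\delta/8,\,0\})-K\}.
$$
By (3.5), this set has density at least
$$
\rho-2\gamma-\delta/8-(K+1)\kappa\ \ge\ p+\delta/2 .
$$
Proposition 3.3 now gives $\nu(\Omega[\varphi_1],\tau_j)\le2\gamma$.

*Step 4: return to $\Omega$.* By (3.5) and Lemma 3.5(3), $\nu(\Omega[\varphi_2],\tau_j)\le5\gamma$. By (3.4) and Lemma 3.5(2), the Fourier coefficients of $\Omega[\varphi_2]$ and $\Omega\times H$ differ by at most $3\lambda_j\le\eta(\tau_j,\gamma)$. Proposition 3.4 and Lemma 3.5(1) give $\nu(\Omega,\tau_j/2)\le6\gamma$. ∎

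The theorem also shows that most inactive columns stay away from the span of the active ones.

**Corollary 3.7.** *For all $\delta,\gamma\in(0,1)$ there are $\varepsilon,\tau>0$ such that, for every $\varepsilon$-admissible mask and every $p\le\rho-\delta$,*
$$
\mathbb E\,\#\{\xi\notin S:\ d_\xi(S)^2\le\tau\}\le\gamma n .
$$

*Proof.* Let $E$ be the set being counted. Let $W$ be an independent $(\delta/2)$-random set and put $T=E\cap W$. Since $\|\Pi^\perp_{V_S}A_T\|_F^2\le\tau|T|$, there is a subspace of $\mathbb C^T$ of dimension at least $|T|/2$ on which $\|\Pi^\perp_{V_S}A_T\boldsymbol v\|^2\le2\tau\|\boldsymbol v\|^2$.

Extend each such $\boldsymbol v$, linearly, by coefficients on $S$ that cancel $\Pi_{V_S}A_T\boldsymbol v$. This does not decrease its norm, so $\nu_{S\cup W}(2\tau)\ge|T|/2$. Hence
$$
\mathbb E|E|\le(4/\delta)\,\mathbb E\,\nu_{S\cup W}(2\tau).
$$
The set $S\cup W$ is $q$-random for some $q\le\rho-\delta/2$. Apply Theorem 3.6 with parameters $\delta/2$ and $\gamma\delta/4$. ∎

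### 3.5. Recovery with unknown support

We now show that any vector that fits the data, and is about as sparse and as small as $\boldsymbol\beta$, is close to $\boldsymbol\beta$. We allow an arbitrary misfit in a fixed subspace of small dimension, which will be needed in §4.

**Proposition 3.8.** *For all $\delta,\gamma\in(0,1)$ there are $\varepsilon,\alpha,r\in(0,1)$ and $n_0$ with the following property. Let $n\ge n_0$, let $\Omega$ be $\varepsilon$-admissible, and let $p\le\rho-\delta$. Fix a subspace $Z\subseteq\mathbb C^\Omega$ with $\dim Z\le rn$. With probability at least $1-\gamma/2$, we have $\|\boldsymbol\beta\|^2\le2n$, and every $\boldsymbol z$ satisfying*
$$
\operatorname{dist}\big(A(\boldsymbol z-\boldsymbol\beta),Z\big)\le r\sqrt n, \tag{3.6}
$$
$$
\|\boldsymbol z\|_0+\alpha\|\boldsymbol z\|^2\le|S|+\alpha\|\boldsymbol\beta\|^2+\alpha^2n \tag{3.7}
$$
*also satisfies $\|\boldsymbol z-\boldsymbol\beta\|^2\le\gamma n$.*

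*Proof.* Choose $\gamma_1\in(0,\gamma/16]$ so small that
$$
3\gamma_1\log2+2\gamma_1\log\big(e/(2\gamma_1)\big)\le\gamma/64. \tag{3.8}
$$
By Corollary 3.7 and Markov's inequality, there is $\tau_1\in(0,1)$ such that
$$
\#\{\xi\notin S:d_\xi(S)^2\le\tau_1\}\le\gamma_1n \tag{3.9}
$$
with probability at least $1-\gamma/8$. Set $\alpha=\gamma_1\tau_1/10$. By Theorem 3.6, there is $\tau_2>0$ such that $\nu_S(\tau_2)\le\alpha^2n$ with probability at least $1-\gamma/8$. We take $\varepsilon$ small enough for both applications and condition on a set $S$ with both properties.

The bound $\|\boldsymbol\beta\|^2\le2n$ fails with exponentially small probability. We require $r\le\min(\alpha^2,\gamma_1\sqrt{\tau_2})$ and impose one more condition on $r$ in Step 1.

*Step 1: a competing support nearly spans $V_S$.* For $T\subseteq\widehat G$, put $U_T=V_T+Z$. Let $s=\alpha\sqrt{\tau_2}$ and $j=\lceil\alpha^2n\rceil$. If $\Pi^\perp_{U_T}A_S$ has at least $j$ singular values greater than $s$, then $\|\Pi^\perp_{U_T}A\boldsymbol\beta\|^2/s^2$ dominates a sum of $j$ independent unit exponential variables. In that case
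$$
\mathbb P\big(\|\Pi^\perp_{U_T}A\boldsymbol\beta\|\le r\sqrt n\big)\le\frac{(r^2n/s^2)^j}{j!}\le\Big(\frac{e\,r^2}{s^2\alpha^2}\Big)^j\le4^{-n},
$$
provided $r$ is small enough. There are $2^n$ sets $T$, so with probability at least $1-2^{-n}$ none of these events occurs.

Now let $\boldsymbol z$ satisfy (3.6) and (3.7), and let $T$ be its support. By (3.6), fewer than $\alpha^2n$ singular values of $\Pi^\perp_{U_T}A_S$ exceed $s$. Hence there is a subspace of $\mathbb C^S$ of dimension at least $|S|-2\alpha^2n$ on which
$$
\|A_S\boldsymbol v\|\ge\sqrt{\tau_2}\,\|\boldsymbol v\|\qquad\text{and}\qquad\|\Pi^\perp_{U_T}A_S\boldsymbol v\|\le s\|\boldsymbol v\| .
$$
Each unit vector in its image under $A_S$ lies within $\alpha$ of $U_T$. Summing over an orthonormal basis of the image gives
$$
\operatorname{tr}(\Pi_{U_T}\Pi_{V_S})\ge|S|-3\alpha^2n. \tag{3.10}
$$

*Step 2: there are few false frequencies.* Since $\dim U_T\le|T|+\alpha^2n$, inequality (3.10) gives $|T|\ge|S|-4\alpha^2n$. Then (3.7) yields
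$$
\|\boldsymbol z\|^2\le\|\boldsymbol\beta\|^2+5\alpha n. \tag{3.11}
$$
It also yields $|T|\le|S|+2\alpha n+\alpha^2n$. Since $A_TA_T^H\preceq\Pi_{U_T}$,
$$
\sum_{\xi\in T\setminus S}d_\xi(S)^2\le\operatorname{tr}(\Pi_{U_T}\Pi^\perp_{V_S})\le|T|-|S|+4\alpha^2n\le7\alpha n .
$$
Together with (3.9), this gives $|T\setminus S|\le2\gamma_1n$.

*Step 3: the coefficients are close.* Consider any $W\supseteq S$ with $|W\setminus S|\le2\gamma_1n$. Let $Y_W$ be the spectral subspace of $A_W^H\Pi_Z^\perp A_W$ for the interval $[0,\tau_2]$. By interlacing,
$$
\dim Y_W\le\nu_S(\tau_2)+|W\setminus S|+\dim Z\le3\gamma_1n .
$$
This subspace does not depend on the Gaussian values, so $\mathbb E\exp(\|\Pi_{Y_W}\boldsymbol\beta\|^2/2)\le2^{3\gamma_1n}$. There are at most $(e/(2\gamma_1))^{2\gamma_1n}$ sets $W$. By (3.8), with probability at least $1-e^{-\gamma n/64}$ all of them satisfy $\|\Pi_{Y_W}\boldsymbol\beta\|^2\le\gamma n/16$.

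Take $W=S\cup T$ and $\boldsymbol h=\boldsymbol z-\boldsymbol\beta$. By (3.6), $\operatorname{dist}(\boldsymbol h,Y_W)\le r\sqrt{n/\tau_2}\le\gamma_1\sqrt n$. Using (3.11),
$$
\begin{aligned}
\|\boldsymbol h\|^2&=\|\boldsymbol z\|^2-\|\boldsymbol\beta\|^2-2\operatorname{Re}\boldsymbol\beta^H\boldsymbol h\\
&\le5\alpha n+2\|\Pi_{Y_W}\boldsymbol\beta\|\,\|\boldsymbol h\|+2\gamma_1\sqrt n\,\|\boldsymbol\beta\|\\
&\le4\gamma_1n+\tfrac12\|\boldsymbol h\|^2+\gamma n/8 .
\end{aligned}
$$
Thus $\|\boldsymbol h\|^2\le\gamma n$. For large $n$, the failure probabilities sum to at most $\gamma/2$. ∎

Given an $n\times n$ matrix $B$ that approximates $Q$, we define the decoder
$$
\boldsymbol\beta^\star\in\arg\min_{\boldsymbol z}\ \|\boldsymbol z\|_0+\alpha\|\boldsymbol z\|^2+\sigma^{-1}\|A^H\boldsymbol b-B\boldsymbol z\|^2. \tag{3.12}
$$
The choice $B=Q$ is always allowed, and the last term is then $\sigma^{-1}\|\boldsymbol b-A\boldsymbol z\|^2$.

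**Theorem 3.9 (sharp threshold).** *For all $\delta,\gamma\in(0,1)$ there are $\varepsilon,\alpha,\sigma>0$ and $n_0$ such that the following holds for every grid of size $n\ge n_0$ and every $\varepsilon$-admissible mask of density $\rho$. In particular, it holds for every mask when $n$ is a sufficiently large prime.*

1. *Let $p\le\rho-\delta$, and fix $B$ with $\|B-Q\|_F\le\sigma\sqrt n$. With probability at least $1-\gamma$, simultaneously for all noise vectors with $\|\boldsymbol e\|\le\sigma\sqrt n$, every solution of (3.12) satisfies*
$$
\frac1n\|\boldsymbol\beta^\star-\boldsymbol\beta\|^2\le\gamma .
$$
2. *If $p\ge\rho+\delta$, every estimator $\widetilde{\boldsymbol\beta}$ has $\frac1n\mathbb E\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta\|^2\ge\delta$, even if $\boldsymbol e=\boldsymbol0$ and $S$ is known.*

*Proof.* Take $\varepsilon,\alpha,r,n_0$ from Proposition 3.8, and put $\Delta=B-Q$. We have $\mathbb E\|\Delta\boldsymbol\beta\|^2\le\sigma^2n$. So with probability at least $1-\gamma/8$, $\|\Delta\boldsymbol\beta\|^2\le8\sigma^2n/\gamma$, and hence
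$$
\sigma^{-1}\|A^H\boldsymbol b-B\boldsymbol\beta\|^2\le16\sigma n/\gamma\le\alpha^2n
$$
if $\sigma$ is small enough. Comparing the objective at $\boldsymbol\beta^\star$ and at $\boldsymbol\beta$ proves (3.7) for $\boldsymbol z=\boldsymbol\beta^\star$. When $\|\boldsymbol\beta\|^2\le2n$, the optimal value is at most $4n$, so
$$
\|\boldsymbol\beta^\star\|\le2\sqrt{n/\alpha},\qquad\|A^H\boldsymbol b-B\boldsymbol\beta^\star\|\le2\sqrt{\sigma n}.
$$

Let $Z_0$ be spanned by the left singular vectors of $\Delta$ with singular value greater than $\sqrt\sigma$. Then $\dim Z_0\le\sigma n$. The vector
$$
Q(\boldsymbol\beta^\star-\boldsymbol\beta)=(B\boldsymbol\beta^\star-A^H\boldsymbol b)+A^H\boldsymbol e-\Delta\boldsymbol\beta^\star
$$
lies within $(2\sqrt\sigma+\sigma+2\sqrt{\sigma/\alpha})\sqrt n$ of $Z_0$. Apply the contraction $A$ and use $AQ=A$. For small $\sigma$ this proves (3.6) with the fixed subspace $Z=AZ_0$. Proposition 3.8 gives the first assertion.

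For the second assertion, condition on $S$. The component of $\boldsymbol\beta_S$ in $\ker A_S$ is a standard Gaussian vector independent of the data. The expected squared error is therefore at least $\mathbb E\dim\ker A_S\ge(p-\rho)n$. ∎

**Remark 1.** The exceptional eigenvalues in Theorem 3.6 cannot be removed. Let $G=\mathbb Z_n$, and omit an interval of fixed relative length centered at $0$. Then $|1+\chi_1|/2\le c<1$ on $\Omega$. For fixed $p$, with high probability $S$ contains $j+1$ consecutive frequencies with $j$ of order $\log n$. Testing $Q_S$ on a modulate of $((1+\chi_1)/2)^j$ gives
$$
\lambda_{\min}(Q_S)\le(j+1)c^{2j}\le n^{-c'}
$$
for some $c'>0$. So the limiting condition number computed in [11] is unbounded for such active sets. Theorem 3.6 identifies what remains true at linear sparsity: all but a small fraction of the limiting spectrum lies in a fixed interval $[\tau,1]$.

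**Remark 2.** The proof adapts several known ideas. Combining symmetry, a dimension count and a threshold inequality follows the capacity proof for erasure codes in [12]. Step 3 of Proposition 3.3 is Prony's annihilating filter. Moment formulas like (3.2) occur for random Vandermonde matrices [15], and the replacement of one edge is a generalized von Neumann inequality [9]. The choice of scale in Theorem 3.6 is the arithmetic regularity method [8]. What connects them here is the family of masks $\Omega[\varphi]$. It replaces the pseudorandom part of an arbitrary mask by Hamming balls, which have equally small Fourier coefficients and are nearly invariant under coordinate flips.

## 4. Applications

### 4.1. Recovery at the cost of the FFT

For a general mask we solve (3.12) by exhaustive search. For a structured mask, the problem splits into pieces of bounded size. We call $\Omega$ *$(M,\sigma)$-structured* if there is a set $\Gamma$ of at most $M$ frequencies with
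$$
\sum_{\xi\notin\Gamma}|\widehat{1_\Omega}(\xi)|^2\le\sigma^2/2 .
$$

**Theorem 4.1.** *In the setting of Theorem 3.9(1), suppose that $\Omega$ is $(M,\sigma)$-structured. A suitable matrix $B$ and an exact solution of (3.12) can then be computed with two FFTs and $O_{M,\sigma}(n)$ further arithmetic operations. Stable recovery for all $p\le\rho-\delta$ thus takes $O(n\log n)$ operations.*

*Proof.* Compute $\widehat{1_\Omega}$ by one FFT, and let $\Gamma$ index its $M$ largest coefficients. Join $\xi$ to $\zeta$ when $\xi-\zeta\in\pm\Gamma$. This graph has degree at most $2M$. Since $\widehat G$ is abelian, a ball of radius $j$ has at most $(2j+1)^M$ vertices.

We partition the graph by ball growing [14]. Put $c=\sigma^2/(8M)$. Choose a remaining vertex, and take the smallest ball around it, in the remaining graph, whose next sphere has at most $c$ times as many vertices as the ball. Remove the ball as a block and repeat. The radius $j$ satisfies $(1+c)^j\le(2j+1)^M$, so the block sizes are bounded in terms of $M$ and $\sigma$. The partition takes $O_{M,\sigma}(n)$ operations and cuts at most $2Mcn$ edges.

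Let $B$ agree with $Q$ inside the blocks and vanish elsewhere. The entries of $Q$ have modulus at most $1$, so
$$
\|B-Q\|_F^2\le n\sum_{\xi\notin\Gamma}|\widehat{1_\Omega}(\xi)|^2+4Mcn\le\sigma^2n .
$$
A second FFT gives $A^H\boldsymbol b$. The objective in (3.12) is a sum over the blocks. On each block we enumerate the supports and solve one ridge regression for each. ∎

### 4.2. Removing Bragg peaks

Identify $G$ with the box $\prod_i\{0,\dots,N_i-1\}$, where $N_i\ge2$. Let $L$ be a real $d\times d$ matrix that converts voxel indices to reciprocal lattice coordinates. Removing a ball of radius $r$ around each lattice point leaves the mask
$$
\Omega=\{t:\ w(t)>r\},\qquad w(t)=\operatorname{dist}(Lt,\mathbb Z^d).
$$
We call this Bragg mask *$C_0$-regular* if
$$
\#\{t:\ |w(t)-r|\le s\}\le C_0sn\qquad\text{for all }s>0 .
$$
By the Hardy–Littlewood maximal inequality, for any $L$ this holds for all radii outside a set of measure $O(1/C_0)$. The lattice need not be commensurate with the grid.

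A unit shift along axis $i$ changes a regular mask in at most $(C_0\|L\|+1/N_i)n$ voxels. The mask is therefore admissible on every sufficiently fine and large grid, whatever the factorization of its sides.

**Proposition 4.2.** *Let $\Omega$ be a $C_0$-regular Bragg mask.*

1. *For every $\sigma>0$ it is $(M,\sigma)$-structured, with $M$ depending only on $d$, $C_0$ and $\sigma$. So Theorem 4.1 applies whenever it is admissible.*
2. *Suppose that $p\le\rho-\delta$ and that every prime factor of $n$ is at least $(\log n)^{2d+1}$. For $n$ large in terms of $d$, $C_0$ and $\delta$, with probability at least $1-1/n$,*
$$
\lambda_{\min}(Q_S)\ge n^{-C\log\log n},\qquad C=C(d,C_0,\delta).
$$

*Proof.* For the first claim, approximate $1_\Omega(t)$ by $F(Lt)$, where $F:\mathbb R^d/\mathbb Z^d\to[0,1]$ is $(1/s)$-Lipschitz and the two functions agree when $|w(t)-r|>s$. The $L^2$ error is at most $\sqrt{C_0s}$. By Fejér's theorem, $F$ is uniformly within $s$ of a trigonometric polynomial whose degree and coefficients are bounded in terms of $d$ and $s$.

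After composition with $L$, each term is a product of $d$ one-dimensional exponentials. The DFT coefficients of such an exponential decay like the reciprocal of the distance from its frequency. Each term is therefore approximated in $L^2$, to any given accuracy, by a bounded number of characters. Choosing $s$ small proves the claim.

For the second claim, choose $K$ of order $\log n$ with $\pi_K\le n^{-2}$, and put $s=\delta/(4K(C_0+2d))$. Let $\mathcal H$ be the image in $G$ of
$$
\{h\in\mathbb Z^d:\ |h_i|\le sN_i\text{ for all }i,\ \operatorname{dist}(Lh,\mathbb Z^d)\le s\}.
$$
The box $\prod_i[0,sN_i]$ contains at least $s^dn$ integer points. Sort their images under $L$ into $\lceil\sqrt d/s\rceil^d$ cubes of the torus, and take differences within the most populated cube. This shows that $\mathcal H$ has density at least
$$
\theta=s^d\lceil\sqrt d/s\rceil^{-d},
$$
which is of order $(\log n)^{-2d}$. For large $n$, (F2) gives hypothesis 1 of Proposition 3.3.

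Let $\Omega_0$ consist of the voxels with $w(t)>r+Ks$ and $KsN_i\le t_i\le N_i-1-KsN_i$ for all $i$. It satisfies hypothesis 2. For large $n$ its density is at least
$$
\rho-(C_0+2d)Ks-\sum_i2/N_i\ \ge\ p+\delta/2 .
$$
By Proposition 3.3 and a union bound, with probability at least $1-1/n$ every $d_\xi(S)^2$ is at least $\tau_*=\frac\delta8(\theta/2)^{2K}$. Then $\lambda_{\min}(Q_S)\ge1/\operatorname{tr}Q_S^{-1}\ge\tau_*/n$, as required. ∎

## 5. Conclusions and perspectives

For Bernoulli–Gaussian spectra on a grid of prime size, the threshold for stable recovery depends only on how many values are observed. With 15% of the values missing, in any pattern, the threshold is a spectrum with 85% nonzero coefficients. For admissible lattices of holes, that threshold is reached in $O(n\log n)$ operations.

These results concern thresholds and asymptotic complexity, and they have several limitations. The regularity argument gives constants of tower type in $1/\delta$ and $1/\gamma$, so the algorithm of §4.1 is not practical as it stands. The error tends to zero with the noise level uniformly in $n$, but we do not prove a linear dependence. We treat complex signals with independent coefficients. Conjugate symmetry, and the concentration of crystallographic spectra near lattice vectors, require other models. The recovery theorem concerns the decoder (3.12) and not $\ell_1$ minimization.

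Three questions seem most natural. Can $\tau$ be taken polynomial in $\gamma$ in Theorem 3.6? Is $\lambda_{\min}(Q_S)$ bounded below by a power of $1/n$ for every mask of prime length? What sparsity can be recovered efficiently when a mask has both a structured and a pseudorandom part?
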